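\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\err}{\operatorname{err}}

\title{\bf Differentially Private Moving-Horizon Estimation:\\
Upper and Lower Error Bounds from Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

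\begin{document}
\maketitle

\begin{abstract}
Krishnan and Mart\'inez gave sufficient conditions for entropy-regularized
moving-horizon estimators to be $\epsilon$-differentially private over $T$
time steps, two measurement records being adjacent when their Euclidean
distance is at most $\delta$. We determine how accurate a causal estimator
with this guarantee can be. We consider Lipschitz systems with a compact set
$\K$ of initial states, bounded disturbances, and a uniform form of strong
local observability. The smallest time-averaged error that can be guaranteed
with probability $1/2$ is
\[
\inf_{r>0}\Big\{r+\frac{\delta\,H_T(r)}{\epsilon\sqrt T}\Big\},
\]
where $H_T$ is the metric entropy of the output trajectories. This holds up
to constant factors and up to additive terms of the order of the disturbance
bounds and of $(\diam\K+\delta+\delta/\epsilon)/\sqrt T$. The upper bound is
attained by running a KL-moving-horizon estimator twice, possibly with
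exponentially many particles. The lower bound applies to every causal
mechanism. Without disturbances, and for fixed $\epsilon$ and $\delta$, the
optimal error tends to zero exactly when $H_T(r)=o(\sqrt T)$ for all $r>0$.
\end{abstract}

\section{Introduction}

A moving-horizon estimator (MHE) reconstructs the state of a system by
fitting its model to recent measurements. When the measurements come from
individuals and the estimates are published, the estimates can disclose the
data. Differential privacy limits this disclosure by randomization, and
randomization costs accuracy. This paper quantifies the cost for nonlinear
systems observed over a long period.

Without privacy, robust stability of MHE is well understood under
observability or detectability conditions~\cite{RRM,Schiller}. Krishnan and
Mart\'inez~\cite{KM} formulated MHE as a proximal recursion on probability
measures, with a Wasserstein version ($W_2$-MHE) and a Kullback--Leibler
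version (KL-MHE), and studied it under strong local observability. They
obtained privacy by giving weight $s_k$ to the estimation objective and
weight $1-s_k$ to an entropy term. Their Theorem~6 states that the $W_2$-MHE
is $\epsilon$-differentially private over the horizon if
\begin{equation}\label{eq:KM}
\sum_{k=1}^T\frac{s_k}{1-s_k}\,c_f^{\,k}\le\frac{\epsilon}{l\,\delta\,\diam\K},
\end{equation}
where $c_f$ is the Lipschitz constant of the dynamics and $l$ is a smoothness
constant of the cost. Their Theorem~8 is a counterpart for the KL-MHE. If
$c_f\ge1$, condition~\eqref{eq:KM} bounds the total weight ever given to the
data. Their stability theorems concern the estimators without regularization,
and no error bound is proved for the private ones.

Private linear filtering was developed by Le Ny and Pappas~\cite{LNP}, and
Degue and Le Ny~\cite{DLN} optimized an architecture that combines linear
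aggregation with Gaussian noise. For nonlinear systems, Le Ny~\cite{LN}
perturbs the input of an observer or the output of a contracting observer,
obtaining pure privacy from $\ell_1$ sensitivities and approximate privacy
from $\ell_2$ sensitivities. Weng and Nekouei~\cite{WN} derive dynamic
programming equations for nonlinear sensor fusion under a R\'enyi privacy
budget, with a different adjacency relation. We know of no earlier result
that identifies the order of the best error, among all causal private
estimators, for a general class of nonlinear systems.

Entropy is a natural candidate for the answer. If the whole record is
available in advance, the exponential mechanism~\cite{MT} selects one of $M$
signals with error $O((\delta/\epsilon)\log M)$, and packing
arguments~\cite{HT} give lower bounds. Metric entropy also governs
non-private sequential prediction and minimax estimation~\cite{HO,YB}, and
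topological entropy governs the data rate needed to observe a system through
a digital channel~\cite{Savkin,MP}. The difficulty here is causality. The
exponential mechanism needs future measurements. The usual packing argument
compares signals at their actual distance, which for a chaotic system is much
larger than the error to be bounded.

\emph{Contributions:} We keep the privacy notion of~\cite{KM} and replace the
sufficient condition~\eqref{eq:KM} by a two-sided description of the
trade-off between privacy and accuracy. First, we build from the KL-MHE a
causal private mechanism that meets the error guarantee of the exponential
mechanism up to universal constants, for any finite family of signals and a
known bound on the distance from the data to that family
(Theorem~\ref{thm:upper}). Neither the horizon nor the dimension enters the
bound. Second, we prove a packing bound for private predictors that places no
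restriction on the diameter of the packing (Theorem~\ref{thm:lower}).

These results give our main theorem, Theorem~\ref{thm:main}. It concerns
Lipschitz, uniformly strongly locally observable systems with compact initial
set and bounded disturbances. For all $\epsilon$, $\delta$ and every horizon
at least as long as the observability window, it determines the optimal error
up to constants and the additive terms listed in the abstract. No
differentiability, contraction or convexity is assumed. For systems without
disturbances we deduce that $\sqrt T$ is the critical growth of $H_T$ for
private convergence. If, in addition, the state space is compact and the
initial state is arbitrary, the optimal error is of order $\htop\sigma$ as
$T\to\infty$ with $\sigma=\delta\sqrt T/\epsilon$ small and fixed and
$\epsilon=o(T)$. Here $\htop$ is the topological entropy. Our errors are
averages over time, our observability assumption includes a quantitative
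bound not required in~\cite{KM}, and we make no claim of computational
efficiency.

\emph{Paper organization:} Section~\ref{sec:prelim} fixes notation and
Section~\ref{sec:obs} states the assumptions. Section~\ref{sec:opt} reduces
state estimation to problems about outputs, and Section~\ref{sec:KL} analyzes
the KL-MHE. The three theorems are proved in Section~\ref{sec:DP}.
Section~\ref{sec:cons} draws consequences for stability, and
Section~\ref{sec:concl} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

A \emph{signal} is an element $y=(y_1,\dots,y_T)$ of $(\R^m)^T$, and
$y_{j:k}=(y_j,\dots,y_k)$. All norms are Euclidean, so that
$\|y\|^2=\sum_k\|y_k\|^2$. We write $\N(s,\theta)$ for the Gaussian law with
mean $s$ and covariance $\theta I$, and $\gamma_\theta$ for the density of
$\N(0,\theta)$ in any dimension. The letters $g,g'$ denote independent
standard Gaussian signals. Logarithms are natural.

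\begin{definition}[Causal mechanisms]
A mechanism $\mathcal E$ is \emph{causal} if its output at time $k$ is
$F_k(y_{1:k},\omega)$, where $F_k$ is measurable and $\omega$ is a random seed
independent of the input $y$. It is a \emph{predictor} if its outputs lie in
$\R^m$ and have the form $F_k(y_{1:k-1},\omega)$. The joint law of all its
outputs is denoted by $\mathcal E[y]$.
\end{definition}

\begin{definition}[Differential privacy]
Let $\epsilon,\delta>0$. A mechanism is \emph{$\epsilon$-differentially
private} if $\mathcal E[y](S)\le e^\epsilon\mathcal E[y'](S)$ for every
measurable $S$ and all signals with $\|y-y'\|\le\delta$.
\end{definition}

This is pure differential privacy; $\delta$ is the adjacency radius, as
in~\cite{KM}. It is preserved by post-processing. Subdividing the segment
from $y$ to $y'$ gives, for arbitrary signals,
\begin{equation}\label{eq:group}
\mathcal E[y]\le e^{\epsilon(1+\|y-y'\|/\delta)}\,\mathcal E[y'].
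\end{equation}

The next lemma will be our source of privacy. It rests on the standard bound
for the mean of a tilted Gaussian law, which also follows from Talagrand's
transport inequality~\cite{Tal}.

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $q$ be a measurable function of a signal with $0<a\le q\le ae^A$, and let
$q_\theta(y)=\E\,q(y+\sqrt\theta g)$. Then $\log q_\theta$ is Lipschitz with
constant $\sqrt{2A/\theta}$.
\end{lemma}

\begin{proof}
The function $q_\theta$ is smooth, and $v=\sqrt\theta\,\nabla\log q_\theta(y)$
is the mean of the probability measure whose density with respect to
$\N(0,1)$ is $g\mapsto q(y+\sqrt\theta g)/q_\theta(y)$. This density is at
most $e^A$. Jensen's inequality for that measure gives
\[
e^{\|v\|^2}\le e^A\,\E\,e^{\langle v,g\rangle}=e^{A+\|v\|^2/2},
\]
so $\|v\|^2\le2A$.
\end{proof}

\section{Observability notions}\label{sec:obs}

We study the system
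\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,w_k),\qquad y_k=h(x_k)+v_k,\qquad x_1\in\K,
\end{equation}
where $\X\subset\R^d$ is closed, $f:\X\times\mathbb W\to\X$ and
$h:\X\to\R^m$. We put $f_0=f(\cdot,0)$.

\begin{assumption}[Lipschitz continuity and bounded uncertainty]\label{as:lip}
The maps $f$ and $h$ are Lipschitz, and $\K\subset\X$ is nonempty and
compact. The process disturbances lie in a compact subset $\mathbb W$ of a
Euclidean space, with $0\in\mathbb W$ and $\|w\|\le W$ on $\mathbb W$. The
measurement disturbances satisfy $\|v_k\|\le V$.
\end{assumption}

Any initial state and disturbance sequences within these bounds are called
\emph{admissible}; no statistical model is imposed. For a window length $n$
let
\[
\Sigma(x)=\big(h(x),h(f_0(x)),\dots,h(f_0^{n-1}(x))\big),\qquad
[x]=\Sigma^{-1}(\Sigma(x)).
\]

\begin{assumption}[Uniform strong local observability]\label{as:obs}
There are $n\ge1$ and $c_o>0$ such that, for all $x,x'\in\X$:
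\begin{enumerate}
\item $[x]$ consists of isolated points and $f_0([x])\subset[f_0(x)]$;
\item $\dist(x,[x'])\le c_o\|\Sigma(x)-\Sigma(x')\|$.
\end{enumerate}
\end{assumption}

The first condition is strong local observability as defined in~\cite{KM}:
longer windows do not split the class $[x]$. The second is an additional
uniformity requirement. If the classes are singletons, it says that $\Sigma$
has a Lipschitz inverse. The assumption does not imply detectability.

\begin{example}\label{ex:circle}
Let $\X$ be the unit circle in $\mathbb C$, with $f_0(x)=x^3$ and $h(x)=x^2$.
For $n=1$ we have $[x]=\{x,-x\}$, and these two states are never
distinguished. The larger of $|x-x'|$ and $|x+x'|$ is at least $\sqrt2$, so
Assumption~\ref{as:obs} holds with $c_o=1/\sqrt2$.
\end{example}

From now on $T\ge n$. The letters $c,C$ denote positive constants, not always
the same, that depend only on $n$, $c_o$ and the Lipschitz constants of $f$
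and $h$.

\section{Optimization-based state estimation}\label{sec:opt}

\subsection{Estimation error and metric entropy}

An \emph{estimator} is a causal mechanism that releases
$z_n,\dots,z_T\in\X$. Following~\cite{KM}, we measure its error by the
distance to the states that are indistinguishable from the true one:
\[
\err_T=\Big(\frac1T\sum_{k=n}^T\dist(z_k,[x_k])^2\Big)^{1/2}.
\]

\begin{definition}[Optimal private error]
The number $\Risk_T$ is the infimum of all $R$ for which some
$\epsilon$-differentially private estimator satisfies
$\Prob(\err_T\le R)\ge1/2$ for every admissible initial state and
disturbance.
\end{definition}

Let $\Y_T$ be the compact set of signals $(h(x_1),\dots,h(x_T))$ generated by
admissible trajectories. Let $H_T(r)$ be the logarithm of the largest size of
a subset of $\Y_T$ whose pairwise distances exceed $r\sqrt T$. Every point of
$\Y_T$ lies within $r\sqrt T$ of such a largest subset. Define
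\[
\varrho_T=\inf_{r>0}\Big\{r+\frac{\delta H_T(r)}{\epsilon\sqrt T}\Big\}.
\]
Since $H_T$ is nonincreasing, for every $r>0$ we have
\begin{equation}\label{eq:rho}
\min\Big\{r,\frac{\delta H_T(r)}{\epsilon\sqrt T}\Big\}
\le\varrho_T\le r+\frac{\delta H_T(r)}{\epsilon\sqrt T}.
\end{equation}

\subsection{Moving-horizon estimation}

Let $\K_j$ be the compact set of states reachable at time $j$. Given a signal
$\tilde y$, the least-squares MHE is
\begin{equation}\label{eq:LS}
\chi_k\in\arg\min_{x\in\K_{k-n+1}}\|\tilde y_{k-n+1:k}-\Sigma(x)\|,\qquad
z_k=f_0^{n-1}(\chi_k),\qquad k\ge n,
\end{equation}
with a measurable choice of minimizer. In the opposite direction, fix
$x^\circ\in\K$. Any state estimates $z_k$ define output predictions by
\begin{equation}\label{eq:pred}
p_k=h(f_0^{k-1}(x^\circ))\quad(k\le n),\qquad
p_{k+1}=h(f_0(z_k))\quad(n\le k<T).
\end{equation}
The following lemma places state estimation between filtering and prediction
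of the output.

\begin{lemma}[States and outputs]\label{lem:red}
Under Assumptions~\ref{as:lip} and~\ref{as:obs}, consider an admissible
trajectory and let $u_k=h(x_k)$.
\begin{enumerate}
\item For every signal $\tilde y$, the estimates~\eqref{eq:LS} satisfy
$\err_T\le C(\|\tilde y-u\|/\sqrt T+W)$.
\item For any estimates in $\X$, the predictions~\eqref{eq:pred} satisfy
$\|p-u\|\le C(\sqrt T\err_T+\sqrt T\,W+\diam\K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D(x,x')=\|\Sigma(x)-\Sigma(x')\|$. The maps $\Sigma$ and
$\Sigma\circ f_0$ are Lipschitz and constant on each class. Hence
\[
D(x,x')+D(f_0(x),f_0(x'))\le C\dist(x,[x'])\le Cc_oD(x,x').
\]
Also $\|x_{j+i}-f_0^i(x_j)\|\le CW$ for $0\le i\le n$.

For the first claim let $j=k-n+1$. Since $x_j\in\K_j$, optimality of $\chi_k$
gives
\[
D(\chi_k,x_j)\le2\|\tilde y_{j:k}-\Sigma(x_j)\|
\le2\|\tilde y_{j:k}-u_{j:k}\|+CW.
\]
Applying $f_0$ a total of $n-1$ times yields
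$\dist(z_k,[x_k])\le c_oD(z_k,x_k)\le C(\|\tilde y_{j:k}-u_{j:k}\|+W)$.
Square and sum over $k$, noting that each time index lies in at most $n$
windows.

For the second claim, if $k\ge n$ then
\[
\|p_{k+1}-u_{k+1}\|\le D(f_0(z_k),f_0(x_k))+CW\le C(\dist(z_k,[x_k])+W).
\]
Each of the first $n$ prediction errors is at most $C(\diam\K+W)$.
\end{proof}

\section{A KL-Moving-Horizon Estimator}\label{sec:KL}

Let $\U$ be a set of $M$ signals, which we call particles, and let
$\theta>0$. Given an input signal $\xi$, start from the uniform law $\mu_0$
on $\U$ and set
\[
\mu_k=\arg\min_\mu\Big\{D_{\rm KL}(\mu\|\mu_{k-1})
+\frac1{4\theta}\E_{u\sim\mu}\|\xi_k-u_k\|^2\Big\}.
\]
The minimizer and the resulting output estimate are
\begin{equation}\label{eq:KL}
\mu_k(u)\propto\mu_{k-1}(u)\,e^{-\|\xi_k-u_k\|^2/(4\theta)},\qquad
\Phi(\xi)_k=\E_{u\sim\mu_k}u_k.
\end{equation}
The entry $\Phi(\xi)_k$ depends only on $\xi_{1:k}$. When the particles are
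outputs of undisturbed trajectories, this is the KL-MHE of~\cite{KM} with a
finitely supported initial measure and a window consisting of the current
measurement.

The next lemma bounds its response to Gaussian noise and to an arbitrary
deterministic perturbation. The proof adapts the usual exponential-moment
argument for tempered posteriors; see, for example,~\cite{Zhang}.

\begin{lemma}[Robustness of KL-MHE]\label{lem:KL}
For every signal $s$, every $u^*\in\U$ and every $b\in(0,1)$, with
probability at least $1-b$,
\[
\|\Phi(s+\sqrt\theta g)-u^*\|^2\le16\|s-u^*\|^2+16\,\theta\log(M/b).
\]
\end{lemma}

\begin{proof}
Write $\xi=s+\sqrt\theta g$, $e_k=s_k-u_k^*$ and $d_k(u)=u_k-u_k^*$. Define
\[
a_k(u)=\frac{\|\xi_k-u_k\|^2-\|\xi_k-u_k^*\|^2}{4\theta}
=\frac{\|d_k\|^2-2\langle d_k,e_k+\sqrt\theta g_k\rangle}{4\theta},
\qquad Z_k=\E_{\mu_{k-1}}e^{-a_k}.
\]
Then $\mu_k=\mu_{k-1}e^{-a_k}/Z_k$. Because $a_k(u^*)=0$, we have
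$\prod_kZ_k=\E_{\mu_0}e^{-\sum_ka_k}\ge1/M$. By Jensen's inequality,
\[
Z_k\exp\Big(\frac{\|\Phi(\xi)_k-u_k^*\|^2}{16\theta}\Big)
\le\E_{\mu_{k-1}}\exp\Big(\frac{\|d_k\|^2}{16\theta}-a_k\Big).
\]
The measure $\mu_{k-1}$ depends only on $g_{1:k-1}$. Given these variables,
the expectation of the right side equals
\[
\E_{\mu_{k-1}}\exp\Big(-\frac{\|d_k\|^2}{16\theta}
+\frac{\langle d_k,e_k\rangle}{2\theta}\Big)
=\E_{\mu_{k-1}}\exp\Big(\frac{\|e_k\|^2-\|d_k/4-e_k\|^2}{\theta}\Big)
\le e^{\|e_k\|^2/\theta}.
\]
Multiplying over $k$ and conditioning successively gives
\[
\E\exp\Big(\frac{\|\Phi(\xi)-u^*\|^2}{16\theta}\Big)
\le Me^{\|s-u^*\|^2/\theta}.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Differential privacy}\label{sec:DP}

\subsection{Differentially private KL-MHE}

Our mechanism adds noise to the data, filters, adds noise again, and filters
again. After the first pass the signal is close to a particle. The second
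noisy channel therefore needs to carry only an amount of information
comparable to $\log M$, however long the signal is. We enforce such a limit
for every input, and Lemma~\ref{lem:smooth} then converts the first noise
into pure privacy. Input smoothing has been used to obtain pure privacy for
query release by Zou~\cite{Zou}, and mixing with a fixed law, which we also
use, appears in~\cite{LWMW}.

We begin with the channel. Let $\nu=M^{-1}\sum_{u\in\U}\N(u,\theta)$ and fix
$\Gamma\ge1$. For an input $s$ and a candidate output $\zeta$, put $L_0=1$
and
\[
L_k=\frac{\gamma_\theta(\zeta_{1:k}-s_{1:k})}
{M^{-1}\sum_{u\in\U}\gamma_\theta(\zeta_{1:k}-u_{1:k})}.
\]
Let $\pi_k$ be the probability that $L_k>\Gamma$ when $\zeta_k$ is drawn from
$\N(s_k,\theta)$. It is a function of $s_{1:k}$ and $\zeta_{1:k-1}$.

The \emph{truncated channel} is initially active. While active, it does the
following at time $k$. If $\pi_1+\dots+\pi_k>1$, it becomes inactive.
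Otherwise it proposes $\zeta_k=s_k+\sqrt\theta g_k'$. It outputs the proposal
if $L_k\le\Gamma$; if not, it discards the proposal and becomes inactive.
From the time at which it becomes inactive, that time included, it draws its
outputs from the conditional law of $\nu$ given its earlier outputs. The
channel is causal. Its two stopping rules are modeled on Gundy's martingale
decomposition~\cite{Gundy}.

\begin{lemma}[Truncated channel]\label{lem:trunc}
For every input $s$, the output law is at most $2\Gamma\nu$. The output
differs from $\zeta^\circ=s+\sqrt\theta g'$ with probability at most
$2\Prob(\max_kL_k>\Gamma)$, where $L_k$ is evaluated along $\zeta^\circ$.
\end{lemma}

\begin{proof}
Fix an output path $\zeta$. Let $\kappa$ be the first $k$ with
$\pi_1+\dots+\pi_k>1$ along this path, and let $\kappa=T+1$ if there is none.
We add up the contributions to the output density with respect to $\nu$.
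A rejection at time $k$ requires $k<\kappa$ and contributes
\[
L_{k-1}\,\pi_k\,\mathbf 1\{L_j\le\Gamma\text{ for all }j<k\}\le\Gamma\pi_k.
\]
The only other possibility is that all proposals before $\kappa$ are
accepted. It contributes
$L_{\kappa-1}\mathbf 1\{L_j\le\Gamma\text{ for all }j<\kappa\}\le\Gamma$.
The density is thus at most $\Gamma(1+\sum_{k<\kappa}\pi_k)\le2\Gamma$.

Now evaluate $L_k$ and $\pi_k$ along $\zeta^\circ$. Let $\tau$ be the first
time with $L_\tau>\Gamma$, or $\infty$ if there is none. The channel can
become inactive only if $\tau\le T$ or $\sum_{k\le\min(\tau,T)}\pi_k>1$. The
expectation of this sum is $\sum_{k\le T}\Prob(\tau=k)=\Prob(\tau\le T)$, so
Markov's inequality gives the second claim.
\end{proof}

Given $\rho\ge0$ and $\beta\in(0,1)$, choose the parameters
\begin{equation}\label{eq:par}
b=\frac\beta7,\qquad \Lambda=\log\frac Mb,\qquad
\theta=38\frac{\delta^2}{\epsilon^2}\Lambda+6\frac\delta\epsilon\rho,\qquad
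\log\Gamma=17\Lambda+\frac{16\rho^2}\theta.
\end{equation}
The \emph{private KL-MHE} is the following cascade. Each stage runs online.
\begin{enumerate}
\item Compute $s=\Phi(y+\sqrt\theta g)$.
\item With probability $b$, decided before time $1$, draw $\zeta$ from $\nu$.
Otherwise let $\zeta$ be the output of the truncated channel with input $s$.
\item Release $\tilde y=\Phi(\zeta)$.
\end{enumerate}

\begin{theorem}[Privacy and accuracy of KL-MHE]\label{thm:upper}
For every set $\U$ of $M$ signals, the private KL-MHE with
parameters~\eqref{eq:par} is causal and $\epsilon$-differentially private.
If $\dist(y,\U)\le\rho$, then with probability at least $1-\beta$,
\[
\|\tilde y-y\|\le17\rho+102\,\frac\delta\epsilon\log\frac{7M}\beta.
\]
\end{theorem}

\begin{proof}
Each stage is causal. For privacy it suffices to consider $\zeta$. Let $S$ be
a measurable set, and let $q(\xi)$ be the probability that $\zeta\in S$ when
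the first filter receives $\xi$. By Lemma~\ref{lem:trunc},
\[
b\,\nu(S)\le q(\xi)\le2\Gamma\nu(S)\qquad\text{for all }\xi.
\]
If $\nu(S)=0$ there is nothing to prove. Otherwise Lemma~\ref{lem:smooth}
applies with $A=\log(2\Gamma/b)\le19\Lambda+16\rho^2/\theta$. The choice of
$\theta$ gives
\[
\theta^2\ge\frac{\delta^2}{\epsilon^2}\big(38\Lambda\theta+36\rho^2\big)
\ge\frac{\delta^2}{\epsilon^2}\,2A\theta.
\]
Hence $\log\Prob(\zeta\in S)=\log q_\theta(y)$ is Lipschitz in $y$ with
constant $\epsilon/\delta$, which proves privacy.

For accuracy take $u^*\in\U$ with $\|y-u^*\|\le\rho$. By Lemma~\ref{lem:KL},
\begin{equation}\label{eq:first}
\|s-u^*\|^2\le16\rho^2+16\theta\Lambda
\end{equation}
except with probability $b$. Condition on $s$, which is independent of $g'$,
and put $e=s-u^*$. Keeping only $u^*$ in the denominator of $L_k$, we obtain
along $\zeta^\circ$
\[
L_k\le Me^{\|e\|^2/\theta}\,Q_k,\qquad
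Q_k=\exp\sum_{j\le k}\Big(\frac{\langle e_j,g_j'\rangle}{\sqrt\theta}
-\frac{\|e_j\|^2}{2\theta}\Big).
\]
The process $Q_k$ is a nonnegative martingale with mean one, so
$\max_kQ_k\le1/b$ except with probability $b$. This bound
and~\eqref{eq:first} imply $\max_kL_k\le\Gamma$. Averaging
Lemma~\ref{lem:trunc} over $s$, and including the initial random choice in
the second stage, we get $\Prob(\zeta\ne\zeta^\circ)\le4b+b$.

A second application of Lemma~\ref{lem:KL}, conditionally on $s$, gives
$\|\Phi(\zeta^\circ)-u^*\|^2\le16\|e\|^2+16\theta\Lambda$ except with
probability $b$. With probability at least $1-7b$, this bound,
\eqref{eq:first} and $\zeta=\zeta^\circ$ all hold. In that case
\[
\|\tilde y-u^*\|^2\le256\rho^2+272\,\theta\Lambda
\le\Big(16\rho+102\frac\delta\epsilon\Lambda\Big)^2.
\]
The triangle inequality finishes the proof.
\end{proof}

The privacy statement holds for all inputs, including those far from every
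particle. Only the accuracy statement uses the model.

\subsection{A lower bound for all private predictors}

The filter $\Phi$ also yields a converse. The proof connects a given
predictor in feedback with $\Phi$, adding Gaussian noise in the loop. An
accurate private predictor would make this loop follow each particle with a
probability too large for these probabilities to sum to at most one.

\begin{theorem}[Causal packing bound]\label{thm:lower}
Let $\rho>0$, and let $\U$ consist of $M$ signals with pairwise distances
greater than $2\rho$, where
\[
\log M\ge2\epsilon(1+\rho/\delta)+\log64.
\]
Suppose that an $\epsilon$-differentially private predictor $\mathcal E$
satisfies $\mathcal E[u](\{p:\|p-u\|\le R\})\ge1/2$ for every $u\in\U$. Then
$R\ge\rho/7$.
\end{theorem}

\begin{proof}
Take $\theta=\rho^2/(16\log(2M))$ in~\eqref{eq:KL}. The sets
$S_u=\{\xi:\|\Phi(\xi)-u\|\le\rho\}$, $u\in\U$, are disjoint.
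Lemma~\ref{lem:KL} with $s=u^*=u$ gives $\N(u,\theta)(S_u)\ge1/2$. By the
Cauchy--Schwarz inequality, every signal $p$ then satisfies
\begin{equation}\label{eq:shift}
\N(p,\theta)(S_u)\ge\N(u,\theta)(S_u)^2\,e^{-\|p-u\|^2/\theta}
\ge\tfrac14e^{-\|p-u\|^2/\theta}.
\end{equation}
Let $F_k$ be the maps defining the predictor, and set
\[
\psi(\xi)=\int\gamma_\theta(\xi-p)\,\mathcal E[\Phi(\xi)](dp)
=\E_\omega\prod_{k=1}^T
\gamma_\theta\big(\xi_k-F_k(\Phi(\xi)_{1:k-1},\omega)\big).
\]
Since $\Phi(\xi)_{1:k-1}$ depends only on $\xi_{1:k-1}$, integrating in the
order $\xi_T,\dots,\xi_1$ shows that $\int\psi=1$. For $\xi\in S_u$,
inequality~\eqref{eq:group} gives
$\mathcal E[\Phi(\xi)]\ge e^{-\epsilon(1+\rho/\delta)}\mathcal E[u]$.
Using~\eqref{eq:shift} and the accuracy of the predictor,
\[
\int_{S_u}\psi
\ge e^{-\epsilon(1+\rho/\delta)}\int\N(p,\theta)(S_u)\,\mathcal E[u](dp)
\ge\tfrac18e^{-\epsilon(1+\rho/\delta)-R^2/\theta}.
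\]
Summing over $u$ and taking logarithms yields
\[
16\log(2M)\frac{R^2}{\rho^2}\ge\log\frac M8-\epsilon(1+\rho/\delta)
\ge\tfrac12\log M.
\]
As $M\ge64$, we have $\log(2M)\le\frac76\log M$. Therefore
$R^2\ge\frac3{112}\rho^2\ge\rho^2/49$.
\end{proof}

\subsection{The trade-off between privacy and accuracy}

We can now return to the system~\eqref{eq:sys} and state the main result.

\begin{theorem}[Optimal accuracy of private state estimation]\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:obs} hold, and let $T\ge n$ and
$\epsilon,\delta>0$.
\begin{enumerate}
\item For each $\beta\in(0,1)$, there is a private KL-MHE which, followed
by~\eqref{eq:LS}, is an $\epsilon$-differentially private estimator with the
following property. For every admissible initial state and disturbance, with
probability at least $1-\beta$,
\[
\err_T\le C\Big(\varrho_T+W+V+\frac{\delta\log(7/\beta)}{\epsilon\sqrt T}\Big).
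\]
\item The optimal error over all private estimators satisfies
\[
\varrho_T\le C\Big(\Risk_T+W+\frac{\diam\K+\delta+\delta/\epsilon}{\sqrt T}\Big).
\]
\end{enumerate}
In particular, with
$\Delta_T=W+V+(\diam\K+\delta+\delta/\epsilon)/\sqrt T$,
\begin{equation}\label{eq:main}
c\,(\varrho_T+\Delta_T)\le\Risk_T+\Delta_T\le C\,(\varrho_T+\Delta_T).
\end{equation}
\end{theorem}

\begin{proof}
Choose $r$ for which the infimum defining $\varrho_T$ is attained to within
$\delta/(\epsilon\sqrt T)$. Let $\U\subset\Y_T$ be a largest set with
pairwise distances greater than $r\sqrt T$, so that $\log M=H_T(r)$. Every
admissible measurement record lies within $\rho=(r+V)\sqrt T$ of $\U$, and
within $V\sqrt T$ of its own noiseless output. Theorem~\ref{thm:upper} and
Lemma~\ref{lem:red}(1) give the first error bound. The
step~\eqref{eq:LS} is causal post-processing, so it preserves privacy.

For the second claim put $\bar\rho=\sqrt T\varrho_T$. We may assume
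$\bar\rho\ge8\delta+17\delta/\epsilon$, since otherwise the claim is
immediate. Taking $r=\varrho_T/2$ in the definition of $\varrho_T$ produces a
set $\U\subset\Y_T$ with pairwise distances greater than $\bar\rho/2$ and
\[
\log M\ge\frac{\epsilon\bar\rho}{2\delta}
\ge2\epsilon\Big(1+\frac{\bar\rho}{8\delta}\Big)+\log64.
\]
Let $R>\Risk_T$, and take a private estimator with
$\Prob(\err_T\le R)\ge1/2$ on all admissible data. Every $u\in\U$ is an
admissible record with $v=0$. By Lemma~\ref{lem:red}(2), the private
predictor~\eqref{eq:pred} has error at most $C(\sqrt T(R+W)+\diam\K)$ on each
such record with probability at least $1/2$. Theorem~\ref{thm:lower} with
$\rho=\bar\rho/8$ shows that this quantity is at least $\bar\rho/56$. Let $R$
decrease to $\Risk_T$.

Finally, \eqref{eq:main} follows from the two claims with $\beta=1/2$.
\end{proof}

Thus $\Risk_T$ is of order $\varrho_T$ whenever $\varrho_T$ exceeds a
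sufficiently large multiple of $\Delta_T$. The theorem does not resolve
errors below that level. Its constants do not depend on $T$, even when
$c_f>1$.

\section{Consequences for stability}\label{sec:cons}

Assumptions~\ref{as:lip} and~\ref{as:obs} remain in force. We first determine
when a fixed privacy level is compatible with an error that vanishes
uniformly over the initial states.

\begin{corollary}[Square-root threshold]\label{cor:sqrt}
Let $W=V=0$ and fix $\epsilon,\delta>0$. Then $\Risk_T\to0$ if and only if
$H_T(r)=o(\sqrt T)$ for every $r>0$.
\end{corollary}

\begin{proof}
Here $\Delta_T\to0$, so by~\eqref{eq:main} we have $\Risk_T\to0$ if and only
if $\varrho_T\to0$. Now apply both inequalities in~\eqref{eq:rho}.
\end{proof}

The criterion does not involve $\epsilon$ or $\delta$. The estimator in
Corollary~\ref{cor:sqrt} may depend on $T$. Under a slightly stronger growth
condition, one estimator serves for all time.

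\begin{corollary}[Privacy over an infinite horizon]
Let $\X=\K$ be compact and $W=V=0$. Suppose that
$H_T(T^{-1/2})=O(T^\alpha)$ for some $\alpha\in(0,1/2)$. For all
$\epsilon,\delta>0$ there is a causal estimator whose entire infinite output
is $\epsilon$-differentially private and which, for every initial state,
satisfies $\err_T=O(T^{\alpha-1/2}\log^2T)$ almost surely.
\end{corollary}

\begin{proof}
Divide time into consecutive intervals of length $2^j$, $j\ge1$. The record
on interval $j$ belongs to $\Y_{2^j}$. On this interval run an independent
private KL-MHE with privacy level $\epsilon/(j(j+1))$, with $\rho=1$ and
$\beta=2^{-j}$, and with a largest subset of $\Y_{2^j}$ having pairwise
distances greater than $1$ as particles. The privacy levels sum to
$\epsilon$. The privacy inequality therefore holds on cylinder sets, and on
all measurable sets by the monotone class theorem. By
Theorem~\ref{thm:upper} and the Borel--Cantelli lemma, the Euclidean error on
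interval $j$ is almost surely $O(j^22^{\alpha j})$. Apply~\eqref{eq:LS} to
the concatenated output and use Lemma~\ref{lem:red}(1).
\end{proof}

The growth condition holds, for instance, when the Lipschitz constant of
$f_0^k$ grows at most polynomially in $k$. Indeed, covering $\K$ by balls of
polynomially small radius then gives $H_T(T^{-1/2})=O(\log T)$. We next turn
to exponential growth.

\begin{corollary}[Topological entropy]\label{cor:top}
Let $\X=\K$ be compact, let $W=V=0$, and let $\htop$ be the topological
entropy of $f_0$. There is $r_0>0$, depending only on the system, such that
along every sequence of problems with $T\to\infty$, $\epsilon=o(T)$ and
$\delta\sqrt T/\epsilon\to\sigma\in(0,\infty)$,
\[
c\min\{r_0,\htop\sigma\}\le\liminf\Risk_T\le\limsup\Risk_T\le C\,\htop\sigma.
\]
If instead $\epsilon$ and $\delta$ are fixed and $\htop>0$, then
$\liminf\Risk_T\ge cr_0$.
\end{corollary}

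\begin{proof}
The entropy is finite because $f_0$ is Lipschitz on a compact subset of
$\R^d$. The map $f_0$ induces a continuous map on $\Sigma(\X)$. The fibers of
$\Sigma$ are compact and discrete, hence finite. A continuous factor with
finite fibers has the same topological entropy as the original compact
system~\cite[Theorem~17]{Bowen}.

Let $\bar H_T(a)$ be the logarithm of the largest size of a subset of $\Y_T$
whose points are more than $a$ apart in the norm $\max_k\|u_k\|$. Up to a
factor $\sqrt n$, this norm gives the Bowen metric of order $T-n+1$ of the
factor. By the separated-set description of
entropy~\cite[Chapter~7]{Walters}, both $\liminf_T\bar H_T(a)/T$ and
$\limsup_T\bar H_T(a)/T$ increase to $\htop$ as $a\downarrow0$.

Clearly $H_T(r)\le\bar H_T(r)$. For a reverse bound, cover $h(\X)$ by $J_a$
balls of radius $a$, and let $t=(r/a)^2\le1/2$. Take a largest set in the
definition of $H_T(r)$. Each $u\in\Y_T$ differs from some member of this set
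by more than $a$ at no more than $tT$ times. That member, those times, and a
covering ball for each of those times determine $u$ to within $2a$ in the
maximum norm. Thus
\[
\bar H_T(2a)\le H_T(r)+T\big(-t\log t-(1-t)\log(1-t)+t\log J_a\big).
\]
Let $T\to\infty$, then $r\downarrow0$, then $a\downarrow0$. It follows that
$\liminf_TH_T(r)/T$ and $\limsup_TH_T(r)/T$ also increase to $\htop$ as
$r\downarrow0$.

Choose $r_0$ with $\liminf_TH_T(r_0)/T\ge\htop/2$. In the first regime,
\eqref{eq:rho} gives $\liminf\varrho_T\ge\min\{r_0,\htop\sigma/2\}$ and
$\limsup\varrho_T\le\htop\sigma$. In the second it gives
$\liminf\varrho_T\ge r_0$. In both regimes $\Delta_T\to0$, so~\eqref{eq:main}
completes the proof.
\end{proof}

For Example~\ref{ex:circle} we have $\htop=\log3$. With $\epsilon$ fixed and
$\delta\to0$, a prescribed small error can be maintained for a number of
steps of order $(\epsilon/\delta)^2$. Condition~\eqref{eq:KM}, by comparison,
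makes the weight on the data negligible after a number of steps of order
$\log(\epsilon/\delta)$.

We end with two examples in which $\epsilon$ and $\delta$ are fixed and
$T\to\infty$.

\begin{example}[A constant state]
Let $\X=\K=[0,1]$, $f_0(x)=h(x)=x$ and $W=V=0$. Then
$H_T(r)=\log\lceil1/r\rceil$, and~\eqref{eq:main} gives
$\Risk_T\asymp T^{-1/2}\log T$. For the private $W_2$-MHE of~\cite{KM} with a
fixed quadratic cost and step size, the conditional density of $z_k$ is
proportional to $\exp(-\frac{s_k}{1-s_k}B_k(z))$ on $[0,1]$, with $B_k$
uniformly bounded. Under~\eqref{eq:KM} this density is at most $2$ for all
but a bounded number of times. The mean-square error of that estimator
therefore does not tend to zero.
\end{example}

\begin{example}[A drifting state]
Let $x_{k+1}=x_k+w_k$ on $\R$, with $x_1=0$, $\mathbb W=[-W,W]$ for a fixed
$W>0$, and $y_k=x_k$. Let $\ell$ be an integer with $1\le\ell\le(T-1)/16$.
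The integer $\lfloor x_k/(\ell W)\rfloor$ changes by at most one in $\ell$
steps. Recording it every $\ell$ steps shows that
$H_T(3\ell W)\le(T/\ell)\log3$. For a lower bound, concatenate
$J=\lfloor(T-1)/(2\ell)\rfloor$ signed tents of width $2\ell$ and height
$\ell W$. The Varshamov--Gilbert bound~\cite[Lemma~2.9]{Tsy} provides at
least $2^{J/8}$ sign patterns that differ pairwise in at least $J/8$ places.
Hence $H_T(c\ell W)\ge cT/\ell$. Taking
$\ell\asymp(\delta\sqrt T/(\epsilon W))^{1/2}$ in~\eqref{eq:rho} and
using~\eqref{eq:main} gives
\[
\Risk_T\asymp(W\delta/\epsilon)^{1/2}\,T^{1/4}.
\]
Here the state is measured exactly, so the growing error is caused entirely
by the privacy requirement.
\end{example}

\section{Conclusions}\label{sec:concl}

For Lipschitz, uniformly strongly locally observable systems with bounded
uncertainty, the metric entropy of the output trajectories determines the
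best time-averaged accuracy under pure differential privacy with Euclidean
adjacency, up to constants and the additive term $\Delta_T$. A cascade of two
KL-moving-horizon estimators attains this accuracy, and no causal mechanism
improves its order. We have not determined the optimal constants, the optimal
error below $\Delta_T$, or the corresponding trade-off for the largest error
over time. It also remains open for which systems the same accuracy can be
reached at a computational cost polynomial in the horizon and the state
dimension.

\end{document}
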